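\documentclass[reqno,a4paper]{amsart}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cpl}{\mathrm{Cpl}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\MCov}{\mathrm{MCov}}
\newcommand{\mean}[1]{\mathrm{mean}(#1)}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}{\varepsilon}

\title{Interior regularity for barycentric weak optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
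Classical optimal maps can be irregular because the cost violates the Ma--Trudinger--Wang condition, because the supports are not convex, or because the densities are rough. We show that none of this obstructs interior regularity for weak transport with barycentric cost $\vartheta(x-\mean{\pi_x})$.

Let $\vartheta$ be strictly convex, differentiable and supercoercive, with the usual integrability condition. Suppose that the source density is locally bounded below on an open set $\Omega\subseteq\R^d$, and that the target has finite second moment and density at most $\Lambda(1+|y|)^{-d-2}$. Then the optimal barycentric map is a homeomorphism of $\Omega$ onto an open set, on which the gradient of the dual potential locally has the modulus of continuity of $\nabla\vartheta$. For $\vartheta=|\cdot|^q$, $1<q<\infty$, and for $C^2$ costs with positive definite Hessian, the map is locally bi-Lipschitz on $\Omega$. It need not be $C^1$. The proof rests on a Jacobian inequality whose constant does not depend on the cost. This inequality also gives Sobolev estimates, and shows that projections in convex order are absolutely continuous when both marginals are.
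\medskip

\emph{keywords:} weak optimal transport, regularity, Brenier--Strassen theorem, convex order, Bass martingale, Monge--Amp\`ere equation
\end{abstract}
\maketitle

\section{Introduction}

Once duality has identified the solution of a transport problem, the next question is how regular it is. For weak optimal transport \cite{GRST}, dual optimizers were constructed by Beiglb\"ock, Pammer, Riess and Schrott \cite{BPRS}, who derived from them a counterpart of the Gangbo--McCann theorem for barycentric costs. This paper develops the corresponding regularity theory. It differs markedly from the classical one, which we recall first.

For the quadratic cost, Caffarelli \cite{Ca92} proved that the optimal map is locally H\"older continuous if both densities are bounded above and below and the target is convex. There are three obstructions to going further when $d\ge2$. If the target is not convex, the map can be discontinuous \cite{Ca92}. If the densities are only bounded above and below, it need not be Lipschitz \cite{Wa95}. For other costs, continuity for all smooth positive densities requires the weak form of the Ma--Trudinger--Wang condition \cite{MTW,Lo09}, which fails for $|x-y|^q$ whenever $q>1$ and $q\neq2$. Each obstruction applies equally to the inverse map.

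The barycentric weak transport problem is
\begin{equation}\label{eq:BT}
\inf_{\pi\in\cpl(\mu,\nu)}\int\vartheta(x-\mean{\pi_x})\,\mu(dx),
\end{equation}
where $(\pi_x)_x$ is the disintegration of the coupling $\pi$ with respect to $\mu$. We write $\cP_k(\R^d)$ for the probabilities with finite $k$-th moment, $|A|$ for the Lebesgue measure of $A$, and $A^r$ for its open $r$-neighbourhood.

\begin{assumption}\label{asn}
The function $\vartheta:\R^d\to\R$ is strictly convex and supercoercive, i.e.\ $\vartheta(\xi)/|\xi|\to\infty$ as $|\xi|\to\infty$. We have $\mu\in\cP_1(\R^d)$, $\nu\in\cP_2(\R^d)$, and $\vartheta(x-y)\le a(x)+b(y)$ for some $a\in L^1(\mu)$, $b\in L^1(\nu)$. The measure $\nu$ has a Lebesgue density $g$. We denote by $f$ the density of the absolutely continuous part of $\mu$.
\end{assumption}

For a proper lsc convex function $\psi$, let $T(x)$ be the unique minimizer of $y\mapsto\vartheta(x-y)+\psi(y)$. The map $T:\R^d\to\R^d$ is locally bounded with closed graph, hence continuous. The conjugate $\vartheta^*$ is finite and $C^1$, and
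\begin{equation}\label{eq:fibre}
T^{-1}(\{y\})=y+\nabla\vartheta^*(\partial\psi(y)).
\end{equation}
Combined with Jensen's inequality, \cite[Theorem 3.1]{BPRS} reads as follows.

\begin{theorem}[Gangbo--McCann--Strassen theorem]\label{thm:GMS}
Under Assumption \ref{asn}, problem \eqref{eq:BT} and its dual $\sup\{\mu(\vartheta\Box\psi)-\nu(\psi):\psi\in L^1(\nu)\text{ convex, lsc}\}$ are attained and have the same value. A coupling $\pi$ and a potential $\psi$ are both optimal if and only if
\begin{equation}\label{eq:CS}
\mean{\pi_x}=T(x)\quad\text{and}\quad\pi_x(\psi)=\psi(T(x))\qquad\mu\text{-a.s.}
\end{equation}
\end{theorem}

From now on $\pi$ and $\psi$ are arbitrary optimizers and $T$ is the associated map. The real regularity question is how strongly $T$ can compress. By \eqref{eq:fibre}, this amounts to asking how singular $\psi$ can be. There is no Monge--Amp\`ere equation to answer it: $T$ sends $\mu$ to a measure that is only dominated by $\nu$ in convex order, and convex order gives no upper bound on densities.

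We use a \emph{lower bound} for the source on an open set $\Omega$ and an \emph{upper bound} for the target:
\begin{gather}
\operatorname*{ess\,inf}_A f>0\quad\text{for every compact }A\subset\Omega,\label{L}\tag{{\sf L}}\\
g(y)\le\Lambda(1+|y|/R)^{-d-2}\quad\text{for some }\Lambda,R>0.\label{U}\tag{{\sf U}}
\end{gather}
Condition \eqref{U} holds for bounded densities with compact support and for log-concave densities. For Lipschitz estimates we also need a \emph{structure condition} on $\vartheta\in C^1$. There should be $q\in(1,\infty)$ such that, with $\Phi_k(t)=(k+t)^{q-2}t$, every bounded set admits a constant $L$ for which
\begin{equation}\label{Q}\tag{{\sf Q}}
\begin{aligned}
|\nabla\vartheta(\xi)-\nabla\vartheta(\xi')|&\le L\,\Phi_{|\xi|}(|\xi-\xi'|),\\
(\nabla\vartheta(\xi)-\nabla\vartheta(\xi'))\cdot(\xi-\xi')&\ge L^{-1}\Phi_{|\xi|}(|\xi-\xi'|)\,|\xi-\xi'|
\end{aligned}
\end{equation}
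on that set. These are the standard inequalities for $\vartheta=|\cdot|^q$. With $q=2$ they hold for every $\vartheta\in C^2$ with positive definite Hessian.

\begin{theorem}[Interior regularity]\label{thm:main}
Suppose that Assumption \ref{asn}, \eqref{L} and \eqref{U} hold.
\begin{enumerate}[\upshape(i)]
\item (volume bound) If $A$ is bounded and $f\ge\lambda>0$ a.e.\ on $A^r$, then
\begin{equation}\label{eq:vol}
|A\cap T^{-1}(N)|\le C\,\frac\Lambda\lambda\Big(1+\frac Rr\Big)^d|N|
\end{equation}
whenever $A$ and $N$ are Borel. The constant $C$ depends only on $d$.
\item (regularity of the potential) If $\vartheta\in C^1$, then $T$ is a homeomorphism of $\Omega$ onto an open set and $\psi\in C^1(T(\Omega))$. Every point of $T(\Omega)$ has a neighbourhood on which
\[
|\nabla\psi(y)-\nabla\psi(y')|\le K\,\omega_\vartheta(|y-y'|),
\]
where $K$ is a constant and $\omega_\vartheta$ is the modulus of continuity of $\nabla\vartheta$ on some ball. In particular, $\vartheta\in C^{1,\beta}_\loc$ implies $\psi\in C^{1,\beta}_\loc(T(\Omega))$ for $0<\beta\le1$.
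\item (regularity of the map) If $\vartheta$ satisfies \eqref{Q}, then $T$ is locally bi-Lipschitz on $\Omega$.
\end{enumerate}
\end{theorem}

Thus all three classical obstructions disappear. The theorem asks for no curvature condition on the cost, no convexity or connectedness of the supports, and no continuity of the densities. Section \ref{sec:ex} shows that the modulus in (ii) is optimal for every $\vartheta$, and that $T$ need not be $C^1$ for analytic data. It also shows that (iii) can fail at $\partial\Omega$, and that boundedness of $g$ cannot replace \eqref{U}. Our results concern $T$ and $\psi$. The kernels $\pi_x$ are in general not unique, and we make no claim about their regularity.

\subsection{Applications and extensions}
The following results are proved in Section \ref{sec:app}.

\subsubsection{Projections in convex order}
The measure $T_\#\mu$ is the projection of $\mu$ onto $\{\eta:\eta\le_c\nu\}$ for the classical transport cost $\vartheta(x-y)$, see \cite{GJ,BPRS}. Under Assumption \ref{asn} alone, it is absolutely continuous whenever $\mu$ is (Theorem \ref{thm:proj}).

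\subsubsection{Sobolev regularity}
Let $\vartheta\in C^2$ have positive definite Hessian, let \eqref{L} hold, and let $g\in L^s$ have compact support. If $(d+1)/2\le s<\infty$, then $T$ is still a homeomorphism on $\Omega$ and $\psi\in W^{2,s}_\loc(T(\Omega))$ (Theorem \ref{thm:sob}). So the Hessian is as integrable as the target density. For $d\ge2$ the threshold $(d+1)/2$ for injectivity is sharp.

\subsubsection{Between Brenier--Strassen and martingale Benamou--Brenier}
These two problems are joined in \cite[Section 5.1]{BPRS} by a family of relaxed martingale transport problems. Under \eqref{L} and \eqref{U} we obtain an interior bi-Lipschitz estimate for this family that does not degenerate as the weight of the martingale term tends to zero (Theorem \ref{thm:bass}).

\subsubsection{Smoothness and general costs}
For smooth positive densities and smooth $\vartheta$ with positive definite Hessian, $\psi$ is smooth on every ball in $T(\Omega)$ on which it is strictly convex (Corollary \ref{cor:smooth}). The bi-Lipschitz property extends to non-degenerate $C^2$ costs $c(x,\mean{\pi_x})$ with $D^2_{yy}c>0$ (Theorem \ref{thm:general}).

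\subsection{Idea of the proof}
Relaxing \eqref{eq:BT} by a martingale Benamou--Brenier term restores a Monge--Amp\`ere equation. The kernels become images of Gaussians under a single Brenier map $\nabla v$. The Jacobian of the barycentric map becomes a quotient of two determinants, each of a Gaussian average of Hessians of a convex function. Concavity of $\det^{1/d}$ and the equation for $v$ bound the numerator from below by the $\mu$-mass of a certain set $U$. The denominator is, up to a Gaussian factor, a Laplace transform, and this bounds it from above by the volume of the same set. The set $U$ may be very thin, but only the ratio $\mu(U)/|U|$ remains in the estimate. We can therefore remove the relaxation. Regularity then follows by applying \eqref{eq:vol} to sections of $\psi$.

\subsection{Related literature}
For the quadratic cost, Gozlan and Juillet \cite{GJ} showed that $T$ is a $1$-Lipschitz gradient of a convex function, see also \cite{BBP}. A version on CAT$(\kappa)$ spaces is given in \cite{GMO}. Such upper bounds on $T$ need no regularity of the marginals. Projections in convex order are studied in \cite{ACJ,KR}, with explicit formulas on the line in \cite{ACJ}. We are not aware of published counterparts of Theorem \ref{thm:main} for $d\ge2$. In classical transport with general costs and domains, smoothness holds only outside a closed null set \cite{DF}.

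The dual of \eqref{eq:BT} is a variational problem over convex functions. For the monopolist's problem, which has the same constraint, $C^1$ regularity is due to Carlier and Lachand-Robert \cite{CLR}. Interior $C^{1,1}$ regularity is due to Caffarelli and Lions, in unpublished work presented and extended in \cite{MRZ}. Lemma \ref{lem:section} borrows from that work the idea of using a section trapped in a thin slab.

Our regularization is adapted from \cite[Theorem 5.4]{BPRS} and from Bass martingales \cite{BBHK}. We construct it with a variant of the Bass functional of \cite{BST}.

\section{A Jacobian inequality}\label{sec:jac}

For a classical optimal map, the equation $\det DT=f/g(T)$ shows that $\det DT\ge\lambda/\Lambda$ outside a set of $\mu$-measure at most $\mu(f<\lambda)+\nu(g>\Lambda)$. This section proves a substitute. Throughout it, $c$ and $C$ are positive constants depending only on $d$.

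\begin{theorem}\label{thm:jac}
Under Assumption \ref{asn}, let $A,N$ be Borel sets with $A$ bounded, and let $\lambda,\Lambda,M,r,R>0$.
\begin{enumerate}[\upshape(i)]
\item If $f\ge\lambda$ a.e.\ on $A^r$ and \eqref{U} holds, then \eqref{eq:vol} holds.
\item Without further assumptions,
\begin{equation}\label{eq:jac}
\int_{A\cap T^{-1}(N)}f\wedge M\,dx\le CM\,\frac\Lambda\lambda\Big(1+\frac Rr\Big)^d|N|+C\eps,
\end{equation}
where
\[
\eps=\int_{A^r}(\lambda-f)_+\,dx+\nu(g>\Lambda)+\frac1{R^2}\int_{|y|>R}|y|^2\,\nu(dy).
\]
\end{enumerate}
\end{theorem}

\subsection{Regularization by Bass kernels}
In this subsection and the next, $\mu,\nu\in\cP_2(\R^d)$ and $\nu=g\,dy$. Let $\gamma$ be the standard Gaussian measure and $\gamma_\alpha$ the density of $N(0,\alpha^2I)$.

We call $\Theta:\R^d\to\R$ \emph{admissible} if it is convex and $C^1$, if $\nabla\Theta$ is uniformly continuous, and if $\liminf_{|p|\to\infty}\Theta(p)/|p|^2>0$. It will play the role of $\vartheta^*$. Let $\omega$ be the modulus of continuity of $\nabla\Theta$ and put $\Theta_\alpha=\Theta*\gamma_\alpha$. Then $\omega$ grows at most linearly, it is also a modulus of continuity for $\nabla\Theta_\alpha$, and $\nabla\Theta_\alpha\to\nabla\Theta$ uniformly as $\alpha\to0$.

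\begin{lemma}\label{lem:bass}
Let $\Theta$ be admissible and $\alpha>0$. There is a convex $v:\R^d\to\R$ with the following properties.
\begin{enumerate}[\upshape(i)]
\item $\int|\nabla v(p+\alpha z)|e^{k|z|}\gamma(dz)<\infty$ for all $p,k$. The function $V=v*\gamma_\alpha$ is smooth and $D^2V=D^2v*\gamma_\alpha$ is positive definite.
\item $S=\nabla\Theta_\alpha+\nabla V$ is a diffeomorphism of $\R^d$.
\item With $P_\alpha=S^{-1}$, the map $\nabla v$ pushes $((P_\alpha)_\#\mu)*\gamma_\alpha$ to $\nu$.
\end{enumerate}
Moreover, $\|P_\alpha\|_{L^2(\mu)}$ is bounded uniformly in $\alpha\le1$.
\end{lemma}

\begin{proof}
Let $(X,Z)\sim\mu\otimes\gamma$. For $P\in L^2(\mu;\R^d)$ set
\[
\cM(P)=\max_{Y\sim\nu}\EE[(P(X)+\alpha Z)\cdot Y].
\]
This functional is convex and Lipschitz. The law of $P(X)+\alpha Z$ has a positive density. By Brenier's theorem the unique maximizer is $Y_P=\nabla v_P(P(X)+\alpha Z)$, with $v_P$ convex and finite on $\R^d$.

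If $P_n\to P$, then the pairs $(P(X)+\alpha Z,Y_{P_n})$ have fixed marginals and are asymptotically optimal. Their laws converge to the unique optimal plan. Since that plan is induced by a map, $Y_{P_n}\to Y_P$ in probability. All these variables have law $\nu$, so they converge in $L^2$. The difference $\cM(P+P')-\cM(P)$ lies between $\EE[P'(X)\cdot Y_P]$ and $\EE[P'(X)\cdot Y_{P+P'}]$. Hence $\cM$ is differentiable with gradient $\EE[Y_P|X]$.

The functional
\[
P\mapsto\EE[\Theta_\alpha(P(X))-X\cdot P(X)]+\cM(P)
\]
is convex, continuous and coercive, so it has a minimizer $P$. As $\Theta_\alpha\ge\Theta$, comparison with the zero function bounds $\|P\|_{L^2(\mu)}$ uniformly in $\alpha\le1$. With $v=v_P$, the first order condition is
\begin{equation}\label{eq:foc}
x=\nabla\Theta_\alpha(P(x))+\int\nabla v(P(x)+\alpha z)\,\gamma(dz)\qquad\mu\text{-a.s.}
\end{equation}

Since $Y_P\in L^2$, we have $\nabla v(p+\alpha\,\cdot)\in L^2(\gamma)$ for some $p$. The Cauchy--Schwarz inequality gives the integrability in (i) for all $p,k$. By convexity the same integrability holds for $v$, so $V$ is smooth. For $F\in\{\Theta,v\}$ and a unit vector $e$, Tonelli's theorem gives $\partial_e^2(F*\gamma_\alpha)=\partial_e^2F*\gamma_\alpha$. The non-negative measure $\partial^2_eF$ is non-zero, because $\Theta$ is supercoercive and $\nu$ is not carried by a hyperplane. Hence $D^2\Theta_\alpha$ and $D^2V$ are positive definite. As $\Theta_\alpha+V$ is supercoercive, (ii) follows. Finally, \eqref{eq:foc} says that $P=P_\alpha$ $\mu$-a.s., which gives (iii).
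\end{proof}

For every $x\in\R^d$ we set
\[
Y_x(z)=\nabla v(P_\alpha(x)+\alpha z),\qquad\pi^\alpha_x=(Y_x)_\#\gamma,\qquad T_\alpha(x)=\mean{\pi^\alpha_x}.
\]
Then $\mu(dx)\pi_x^\alpha(dy)$ is a coupling of $\mu$ and $\nu$. The map
\[
T_\alpha=\nabla V\circ P_\alpha=\mathrm{id}-\nabla\Theta_\alpha\circ P_\alpha
\]
is smooth and injective.

\subsection{The pointwise estimate}

\begin{lemma}\label{lem:laplace}
Let $J=\det DS$. For $p\in\R^d$ and $0<t\le\alpha$,
\[
|S(B(p,t))|\ge e^{-d/2}\,|B(p,t)|\,J(p).
\]
\end{lemma}

\begin{proof}
Write $D^2(\Theta+v)=H(u)\,m(du)$, with $m$ a non-negative measure and $H(u)$ positive semidefinite. Then $DS(p)=\int\gamma_\alpha(p-u)H(u)\,m(du)$. Let $\mathsf D$ be the mixed discriminant, that is, the symmetric multilinear form with $\mathsf D(H,\dots,H)=\det H$. It is non-negative on positive semidefinite matrices, because $\mathsf D(e_1e_1^\top,\dots,e_de_d^\top)=\det(e_1,\dots,e_d)^2/d!$ for all vectors $e_i$. By multilinearity,
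\[
J(p)=\int\mathsf D(H(u_1),\dots,H(u_d))\prod_{i=1}^d\gamma_\alpha(p-u_i)\,m(du_1)\cdots m(du_d).
\]
Thus $e^{d|p|^2/(2\alpha^2)}J(p)$ is the Laplace transform of a non-negative measure, and so it is log-convex. For $|u|\le\alpha$ this yields
\[
\tfrac12\big(J(p+u)+J(p-u)\big)\ge\sqrt{J(p+u)J(p-u)}\ge e^{-d/2}J(p).
\]
Integrate over $|u|<t$.
\end{proof}

For $x\in\R^d$ and $\tau\in(0,1]$ define
\begin{gather*}
U_{x,\tau}=S\big(B(P_\alpha(x),\tau\alpha)\big),\qquad w(z)=e^{-(|z|+1)^2/(2d)},\\
\sigma(x)=\int|Y_x(z)|(1+|z|)e^{|z|}\,\gamma(dz).
\end{gather*}

\begin{proposition}\label{prop:point}
For all $x\in\R^d$ and $\tau\in(0,1]$,
\begin{gather}
\big(\det DT_\alpha(x)\big)^{1/d}\ge c\,\tau\Big(\frac{\mu(U_{x,\tau})}{|U_{x,\tau}|}\Big)^{1/d}\int g(Y_x(z))^{-1/d}\,w(z)\,\gamma(dz),\label{eq:point}\\
U_{x,\tau}\subseteq\bar B\big(x,\ \omega(\tau\alpha)+\tau\sigma(x)\big).\label{eq:diam}
\end{gather}
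\end{proposition}

\begin{proof}
Write $p=P_\alpha(x)$ and $U=U_{x,\tau}$. Let $\rho>0$ be the density of $((P_\alpha)_\#\mu)*\gamma_\alpha$. The measure $(P_\alpha)_\#\mu$ gives mass $\mu(U)$ to $B(p,\tau\alpha)$, so
\[
\rho(p+\alpha z)\ge(2\pi)^{-d/2}\alpha^{-d}\,\mu(U)\,w(z)^d .
\]
Let $D^2_av$ be the density of the absolutely continuous part of $D^2v$. By \cite[Theorem 4.4]{Mc97}, the equation $\rho=g(\nabla v)\det D_a^2v$ holds almost everywhere. The function $\det^{1/d}$ is monotone and concave on positive semidefinite matrices. Therefore
\[
\big(\det D^2V(p)\big)^{1/d}\ge\int\big(\det D^2_av(p+\alpha z)\big)^{1/d}\gamma(dz)\ge\frac{\mu(U)^{1/d}}{\sqrt{2\pi}\,\alpha}\int g(Y_x)^{-1/d}\,w\,d\gamma.
\]
By Lemma \ref{lem:laplace}, $J(p)^{1/d}\le C|U|^{1/d}/(\tau\alpha)$. Since $\det DT_\alpha(x)=\det D^2V(p)/J(p)$, this proves \eqref{eq:point}.

For $|u|\le1$, differentiating the Gaussian kernel gives
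\[
\alpha D^2V(p+\alpha u)=\int Y_x(z)\otimes(z-u)\,e^{z\cdot u-|u|^2/2}\,\gamma(dz).
\]
So $\|D^2V\|\le\sigma(x)/\alpha$ on $B(p,\alpha)$. As $S=\nabla\Theta_\alpha+\nabla V$ and $S(p)=x$, we obtain \eqref{eq:diam}.
\end{proof}

\begin{corollary}\label{cor:decay}
Suppose that \eqref{U} holds and that $f\ge\lambda$ a.e.\ on $B(x,r)$. If $\omega(\alpha)\le r/4$, then
\[
\det DT_\alpha(x)\ge c\,\frac\lambda\Lambda\Big(1+\frac Rr\Big)^{-d}.
\]
If $\Theta=\frac12|\cdot|^2$, this bound holds for every $\alpha>0$ with $R+\alpha$ in place of $R$.
\end{corollary}

\begin{proof}
Let $\mathcal I=\int(1+|Y_x|/R)^{(d+2)/d}\,w\,d\gamma$. Then $\mathcal I\ge c$, and by \eqref{U} the integral in \eqref{eq:point} is at least $\Lambda^{-1/d}\mathcal I$. In particular $\mathcal I<\infty$. H\"older's inequality gives
\[
\sigma(x)\le R\,\mathcal I^{\frac d{d+2}}\Big(\int\big((1+|z|)e^{|z|}\big)^{\frac{d+2}2}\,e^{(|z|+1)^2/4}\,\gamma(dz)\Big)^{\frac2{d+2}}\le C_1R\,\mathcal I,
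\]
with $C_1$ depending only on $d$. Take $\tau=\min\{1,r/(2C_1R\mathcal I)\}$. By \eqref{eq:diam}, $U_{x,\tau}\subseteq B(x,r)$, so $\mu(U_{x,\tau})\ge\lambda|U_{x,\tau}|$. Since $\tau\mathcal I\ge c\min\{1,r/R\}$, the first claim follows from \eqref{eq:point}. For the second, $\omega(t)=t$ and we take $\tau=\min\{1,r/(2\alpha+2C_1R\mathcal I)\}$.
\end{proof}

\subsection{Removing the regularization}
We return to Assumption \ref{asn}. Let $p(x)$ be the element of least norm in
\[
\partial(\vartheta\Box\psi)(x)=\partial\vartheta(x-T(x))\cap\partial\psi(T(x)).
\]
The map $p$ is Borel and locally bounded. By \eqref{eq:CS}, the non-negative function $y\mapsto\psi(y)-\psi(T(x))-p(x)\cdot(y-T(x))$ has $\pi_x$-integral zero for $\mu$-a.e.\ $x$. Hence
\begin{equation}\label{eq:face}
p(x)\in\partial\psi(y)\qquad\text{for $\pi$-a.e.\ }(x,y).
\end{equation}
For a bounded Borel set $D$ with $\mu(D)>0$, set
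\[
\mu_D=\mu|_D/\mu(D),\qquad\nu_D=\int\pi_x\,\mu_D(dx)\le\nu/\mu(D).
\]
Both measures lie in $\cP_2(\R^d)$, and $\nu_D$ is absolutely continuous.

\begin{lemma}\label{lem:limit}
There is an admissible $\Theta$ such that the maps $T_\alpha$ built from $(\mu_D,\nu_D,\Theta)$ converge to $T$ in $\mu_D$-probability as $\alpha\to0$.
\end{lemma}

\begin{proof}
Choose $k$ such that $|p(x)|\le k$ and $|x-T(x)|\le k$ on $D$, and let
\[
\Theta(u)=\max_{|\xi|\le k}\big(u\cdot\xi-\vartheta(\xi)\big)+(|u|-k)_+^2.
\]
The gradient of the first term is the unique maximizer $\xi$. It is uniformly continuous in $u$, since $\vartheta$ is uniformly convex on the compact ball. So $\Theta$ is admissible, and $\nabla\Theta(p(x))=x-T(x)$ on $D$.

Let $(X,Y)\sim\mu_D(dx)\pi_x(dy)$, let $Z\sim\gamma$ be independent of $(X,Y)$, and put $Y^\alpha=Y_X(Z)$. Both $Y$ and $Y^\alpha$ have law $\nu_D$. The optimality of $Y^\alpha$ and \eqref{eq:face} give
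\[
\EE[(P_\alpha(X)+\alpha Z)\cdot(Y^\alpha-Y)]\ge0,\qquad
\EE[p(X)\cdot(Y^\alpha-Y)]\le\EE[\psi(Y^\alpha)-\psi(Y)]=0.
\]
Moreover,
\[
\EE[Y^\alpha-Y|X]=T_\alpha(X)-T(X)=\nabla\Theta(p(X))-\nabla\Theta_\alpha(P_\alpha(X)).
\]
Subtracting the two inequalities, we find
\[
\int(P_\alpha-p)\cdot\big(\nabla\Theta_\alpha(P_\alpha)-\nabla\Theta(p)\big)\,d\mu_D\le\alpha\,\EE[Z\cdot(Y^\alpha-Y)]\to0.
\]
The maps $P_\alpha$ are bounded in $L^2(\mu_D)$ and $\nabla\Theta_\alpha\to\nabla\Theta$ uniformly. Hence the non-negative function $(P_\alpha-p)\cdot(\nabla\Theta(P_\alpha)-\nabla\Theta(p))$ tends to zero in $L^1(\mu_D)$.

For a convex $C^1$ function, $(u-u')\cdot(\nabla\Theta(u)-\nabla\Theta(u'))=0$ forces $\nabla\Theta(u)=\nabla\Theta(u')$. So on any compact set, this product is bounded away from zero where $|\nabla\Theta(u)-\nabla\Theta(u')|$ is. By tightness of the laws of $P_\alpha$, we get $\nabla\Theta(P_\alpha)\to\nabla\Theta(p)$ in probability. This implies $T_\alpha\to T$ in probability.
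\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jac}]
Let $D=A^r$. If $\mu(D)=0$ there is nothing to prove. Pass to $(\mu_D,\nu_D)$ and divide $\lambda,\Lambda,M$ by $\mu(D)$. This preserves the hypotheses of (i) and the ratio $\Lambda/\lambda$. In (ii) it divides the left-hand side by $\mu(D)$, and the new value of $\eps$ is at most $\eps/\mu(D)$. By Lemma \ref{lem:limit} we may thus assume that $T_\alpha\to T$ in $\mu$-probability.

It now suffices to prove both inequalities for $T_\alpha$ when $\omega(\alpha)\le r/4$. Indeed, for open $N$ they pass to the limit by Fatou's lemma, and they extend to Borel $N$ by outer regularity. Since $T_\alpha$ is injective, (i) follows from Corollary \ref{cor:decay} and the change of variables formula.

For (ii) we discard three sets. The first two are
\[
E_1=\big\{x:\pi_x^\alpha(g>\Lambda)>\tfrac12\big\},\qquad
E_2=\Big\{x:\int_{|y|>R}|y|^2\,\pi^\alpha_x(dy)>R^2\Big\}.
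\]
By Markov's inequality, $\mu(E_1\cup E_2)\le2\eps$. Outside $E_1$ the integral in \eqref{eq:point} is at least $c\Lambda^{-1/d}$, because $\gamma(|z|^2\le4d)\ge\frac34$. Outside $E_2$ the Cauchy--Schwarz inequality gives $\sigma(x)\le C_2R$, with $C_2$ depending only on $d$. Fix $\tau=\min\{1,r/(2C_2R)\}$. Then $U_{x,\tau}\subseteq A^r$ for $x\in A\setminus E_2$. The third set is
\[
E_3=\big\{x\in A\setminus E_2:\mu(U_{x,\tau})<\tfrac\lambda2|U_{x,\tau}|\big\}.
\]
Choose points $x_i\in E_3$ such that the $P_\alpha(x_i)$ form a maximal $\tau\alpha$-separated subset of $P_\alpha(E_3)$. The sets $U_i=U_{x_i,\tau}$ cover $E_3$, and each point lies in at most $3^d$ of them. Hence
\[
\mu\Big(\bigcup_iU_i\Big)\le\sum_i\big(\lambda|U_i|-\mu(U_i)\big)\le\sum_i\int_{U_i}(\lambda-f)_+\,dx\le3^d\eps.
\]
On the rest of $A$, \eqref{eq:point} gives $\det DT_\alpha\ge c\,\tau^d\lambda/\Lambda$. The change of variables formula yields \eqref{eq:jac} for $T_\alpha$.
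\end{proof}

\section{Regularity of potentials and maps}\label{sec:reg}

Part (i) of Theorem \ref{thm:main} is Theorem \ref{thm:jac}(i). Here we deduce (ii) and (iii). Let $\vartheta\in C^1$. Then $\nabla\vartheta$ is a homeomorphism with inverse $\nabla\vartheta^*$, and $p(x)=\nabla\vartheta(x-T(x))$ is continuous.

Given a point $y$ with $\psi(y)<\infty$ and a slope $\bar p$, put $\bar\xi=\nabla\vartheta^*(\bar p)$ and
\[
\bar\psi(z)=\psi(z)-\psi(y)-\bar p\cdot(z-y),\qquad
\bar\vartheta(\xi)=\vartheta(\xi)-\vartheta(\bar\xi)-\bar p\cdot(\xi-\bar\xi)\ge0.
\]
The point $T(x)$ also minimizes $\bar\vartheta(x-\cdot)+\bar\psi$. Therefore
\begin{equation}\label{eq:sum}
\bar\psi(T(z+\xi))\le\bar\psi(z)+\bar\vartheta(\xi)\qquad\text{for all }z,\xi\in\R^d.
\end{equation}
So $T$ maps the sum of a section of $\psi$ and a section of $\vartheta$ into a larger section of $\psi$. By the volume bound, sections of $\psi$ cannot be much thinner than those of $\vartheta$.

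\begin{lemma}\label{lem:section}
Suppose that \eqref{L} and \eqref{U} hold and let $x_0\in\Omega$. There are a neighbourhood $O$ of $x_0$ and constants $K,\ell_0>0$ such that
\begin{equation}\label{eq:mod}
|p(x)-p(x')|\le2K\sup_{|\xi-\bar\xi|\le K\ell}|\nabla\vartheta(\xi)-\nabla\vartheta(\bar\xi)|
\end{equation}
whenever $x,x'\in O$, $0<\ell\le\ell_0$ and $|T(x)-T(x')|\le\ell$. Here $\bar\xi=\nabla\vartheta^*(\bar p)$ and $\bar p=\frac12(p(x)+p(x'))$.
\end{lemma}

\begin{proof}
Choose $r$ with $A=\bar B(x_0,3r)\subset\Omega$, and $r'\ge2r$ with $\operatorname{diam}T(A)\le r'$. By \eqref{eq:vol} there is $K_0$ such that $|A\cap T^{-1}(N)|\le K_0|N|$ for all Borel sets $N$. Set $K=5K_0(r'/r)^d$ and $\ell_0=r/K$. Write $y=T(x)$ and $y'=T(x')$. By continuity we can choose $O\subseteq A$ so that $|y+\bar\xi-x_0|\le r$ for all $x,x'\in O$.

We may assume that $p(x')-p(x)=2te$ with $t>0$ and $|e|=1$. Consider the compact convex set
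\[
\Sigma=\{\bar\psi\le t\ell\}\cap\bar B(y,r).
\]
It has positive volume, because $\bar\psi(y)=0$ and the domain of $\psi$, which carries $\nu$, has interior points. The subgradient inequalities at $y$ and $y'$ give
\[
\bar\psi(z)\ge-te\cdot(z-y),\qquad
\bar\psi(z)\ge\bar\psi(y')+te\cdot(z-y')\ge te\cdot(z-y)-2t\ell.
\]
So $\Sigma$ lies in the slab $-\ell\le e\cdot(z-y)\le3\ell$.

Suppose that $\bar\vartheta\le t\ell$ on $\bar B(\bar\xi,K\ell)$. The set $E=\Sigma+\bar\xi+[0,K\ell]\,e$ is contained in $A$. By \eqref{eq:sum} and convexity,
\[
T(E)\subseteq\{\bar\psi\le2t\ell\}\cap\bar B(y,r')\subseteq y+\tfrac{r'}r(\Sigma-y).
\]
Hence $|E|\le K_0(r'/r)^d|\Sigma|=\frac K5|\Sigma|$. On the other hand, consider a line parallel to $e$ that meets $\Sigma$. It meets $\Sigma$ in length at most $4\ell$ and $E$ in length at least $K\ell$. Thus $|E|\ge\frac K4|\Sigma|$, a contradiction. Consequently
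\[
t\ell<\sup_{\bar B(\bar\xi,K\ell)}\bar\vartheta\le K\ell\sup_{\bar B(\bar\xi,K\ell)}|\nabla\vartheta-\bar p|,
\]
which is \eqref{eq:mod}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
If $x,x'\in O$ and $T(x)=T(x')$, letting $\ell\to0$ in \eqref{eq:mod} gives $p(x)=p(x')$, and so $x=x'$. Thus every $x_0\in\Omega$ is isolated in its fibre $T^{-1}(\{T(x_0)\})$. By \eqref{eq:fibre} this fibre is connected, so it is a single point, and $\partial\psi(T(x_0))$ is a singleton.

By invariance of domain, $T(\Omega)$ is open and $T:\Omega\to T(\Omega)$ is a homeomorphism. On $T(\Omega)$ the function $\psi$ is differentiable with $\nabla\psi=p\circ T^{-1}$. The estimate follows from \eqref{eq:mod} with $\ell=|y-y'|$, since the modulus of continuity of $\nabla\vartheta$ on a ball is subadditive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Let $x\ne x'$ be close to $x_0$, and write $y=T(x)$, $\xi=x-y$, and likewise $y',\xi'$. Monotonicity of $\partial\psi$ gives
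\[
(\nabla\vartheta(\xi)-\nabla\vartheta(\xi'))\cdot(\xi-\xi')\le(\nabla\vartheta(\xi)-\nabla\vartheta(\xi'))\cdot(x-x').
\]
By \eqref{Q}, $|\xi-\xi'|\le L^2|x-x'|$. So $T$ is locally Lipschitz. This step does not use \eqref{L} or \eqref{U}.

Conversely, \eqref{Q} and \eqref{eq:mod} give
\[
L^{-1}\Phi_{|\bar\xi|}(|\xi-\bar\xi|)\le|p(x)-\bar p|\le KL\,\Phi_{|\bar\xi|}(K|y-y'|).
\]
For $n\ge1$ we have $\Phi_k(nt)\ge n^{\min\{1,q-1\}}\Phi_k(t)$. Therefore $|\xi-\bar\xi|\le K'|y-y'|$, with $K'$ depending only on $K,L,q$. The same bound holds for $\xi'$. Hence $|x-x'|\le(1+2K')|y-y'|$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Projections in convex order}

\begin{theorem}\label{thm:proj}
Suppose that Assumption \ref{asn} holds.
\begin{enumerate}[\upshape(i)]
\item If $\mu\ll\Leb$, then $T_\#\mu\ll\Leb$.
\item Suppose that \eqref{L} holds and that $g\in L^s$ has compact support, where $1\le s<\infty$. Then $T_\#(\Leb|_A)$ has a density in $L^s$ for every compact $A\subset\Omega$.
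\end{enumerate}
\end{theorem}

\begin{proof}
Let $|N|=0$ and let $A$ be a ball. Sending $M\to\infty$ in \eqref{eq:jac} gives $\mu(A\cap T^{-1}(N))\le C\eps$. Since $\eps\to0$ as $\lambda\to0$ and $\Lambda,R\to\infty$, this proves (i).

For (ii), choose $r,\lambda,R$ such that $f\ge\lambda$ a.e.\ on $A^r$ and $\nu(\bar B(0,R))=1$, and take $M=\lambda$. Then $m=T_\#(\Leb|_A)$ satisfies
\[
m(N)\le K\Lambda|N|+K\nu(g>\Lambda)\qquad\text{for all }\Lambda>0,
\]
with $K$ independent of $\Lambda$ and $N$. So $m$ has a density $h$. For $N=\{h>2K\Lambda\}$ the first term is at most $m(N)/2$. Hence $m(h>2K\Lambda)\le2K\nu(g>\Lambda)$. If $s>1$, integration against $\Lambda^{s-2}d\Lambda$ gives $\int h^s\le(2K)^s\int g^s$.
\end{proof}

\subsection{Sobolev regularity}

\begin{theorem}\label{thm:sob}
Suppose that Assumption \ref{asn} and \eqref{L} hold, and that $\vartheta\in C^2$ has positive definite Hessian. Let $g\in L^s$ have compact support, where $\frac{d+1}2\le s<\infty$. Then $T$ is a homeomorphism of $\Omega$ onto an open set, and $\psi\in C^1(T(\Omega))\cap W^{2,s}_\loc(T(\Omega))$.
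\end{theorem}

\begin{proof}
As shown in Section \ref{sec:reg}, $T$ is locally Lipschitz. Suppose that $x_0\in\Omega$, $y=T(x_0)$, and $\partial\psi(y)$ is not a singleton. Then $\partial\psi(y)$ contains a segment $p(x_0)+[0,3t]e$ with $|e|=1$ and $t>0$. For small $t$ the map $y+\nabla\vartheta^*$ sends this segment into $\Omega$. Let $\Gamma$ be the image of the middle third. It is a non-constant curve, so $|\Gamma^\delta|\ge\delta^{d-1}/K$ for small $\delta$. Here and below, $K$ denotes constants independent of $\delta$.

A point of $\Gamma^\delta$ has the form $x=y+\bar\xi+u$, where $|u|<\delta$, $\bar\xi=\nabla\vartheta^*(\bar p)$ and $\bar p\pm te\in\partial\psi(y)$. Thus $|T(x)-y|\le K\delta$, and by \eqref{eq:sum}
\[
t\,|e\cdot(T(x)-y)|\le\bar\psi(T(x))\le\bar\vartheta(\bar\xi+u)\le K\delta^2.
\]
So $T(\Gamma^\delta)$ lies in a Borel set $N_\delta$ with $|N_\delta|\le K\delta^{d+1}$. Let $h\in L^s$ be the density given by Theorem \ref{thm:proj}(ii) for a compact neighbourhood of $\Gamma$. Then
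\[
\delta^{d-1}\le K\int_{N_\delta}h\le K\|h\|_{L^s(N_\delta)}\,\delta^{(d+1)(1-1/s)}=o(\delta^{d-1}),
\]
which is absurd. So $\partial\psi$ is single-valued on $T(\Omega)$. As in Section \ref{sec:reg}, $T$ is a homeomorphism of $\Omega$ onto an open set on which $\psi$ is $C^1$.

Let $B$ be a ball with closure in $T(\Omega)$, and let $h\in L^s$ now be the density of the image of $\Leb|_{T^{-1}(\bar B)}$ under $T$. For Borel $N\subseteq B$, the Monge--Amp\`ere measure of $\frac12|\cdot|^2+\psi$ satisfies
\[
|(\mathrm{id}+\nabla\psi)(N)|=|(T+p)(T^{-1}(N))|\le K\int_Nh,
\]
because $T+p$ is locally Lipschitz. This measure dominates $\Delta\psi$. Indeed, $\det(I+H)\ge\operatorname{tr}H$ for $H\ge0$, and both measures are weakly continuous under mollification of $\psi$. So $\Delta\psi\in L^s(B)$. Since $D^2\psi\ge0$, also $D^2\psi\in L^s(B)$.
\end{proof}

\subsection{Between Brenier--Strassen and martingale Benamou--Brenier}
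Let $\MCov(\rho,\gamma)$ be the maximum of $\int y\cdot z$ over the couplings of $\rho$ and $\gamma$. For $\alpha>0$ and $\mu,\nu\in\cP_2(\R^d)$, the problem
\begin{equation}\label{eq:relaxed}
\inf_{\pi\in\cpl(\mu,\nu)}\int\tfrac12|x-\mean{\pi_x}|^2-\alpha\,\MCov(\pi_x,\gamma)\,\mu(dx)
\end{equation}
has a unique optimizer \cite[Theorem 5.4]{BPRS}.

\begin{theorem}\label{thm:bass}
Let $\mu,\nu\in\cP_2(\R^d)$ and let $\nu$ have a density satisfying \eqref{U}. The barycentric map of the optimizer of \eqref{eq:relaxed} has a smooth version $T_\alpha$ with symmetric differential. If $f\ge\lambda$ a.e.\ on $B(x,r)$, then
\[
c\,\frac\lambda\Lambda\Big(1+\frac{R+\alpha}r\Big)^{-d}I\le DT_\alpha(x)\le I,
\]
where $c>0$ depends only on $d$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:bass} with $\Theta=\frac12|\cdot|^2$, so that $P_\alpha=\mathrm{id}-T_\alpha$. Given any coupling, realize it as $(X,Y)$ together with $Z\sim\gamma$ independent of $X$, such that $(Y,Z)$ is optimally coupled given $X$. With $P=P_\alpha(X)$, its cost is at least
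\[
\EE\big[P\cdot(X-Y)-\tfrac12|P|^2-\alpha Z\cdot Y\big]\ge\EE\big[P\cdot X-\tfrac12|P|^2\big]-\cM(P_\alpha).
\]
Both inequalities are equalities for $Y=Y_X(Z)$. Hence $\mu(dx)\pi^\alpha_x(dy)$ is the optimizer. The matrix $DT_\alpha=\big(D^2V(I+D^2V)^{-1}\big)\circ P_\alpha$ is symmetric with eigenvalues in $(0,1)$. Its least eigenvalue is therefore at least its determinant, and Corollary \ref{cor:decay} applies.
\end{proof}

\subsection{Smoothness and general costs}

\begin{corollary}\label{cor:smooth}
In the setting of Theorem \ref{thm:main}, let $\vartheta$ be smooth with positive definite Hessian, and let $\mu$ have a smooth positive density on $\Omega$. Let $B\subseteq T(\Omega)$ be an open ball on which $g$ is smooth and positive and $\psi$ is strictly convex. Then $\psi\in C^\infty(B)$.
\end{corollary}

\begin{proof}
By \eqref{eq:face}, $\psi$ is affine on the segment $[T(x),y]$ for $\pi$-a.e.\ $(x,y)$. If one endpoint lies in $B$, the endpoints therefore coincide. So $T_\#\mu=\nu$ on $B$. Put $Q(y)=D^2\vartheta(T^{-1}(y)-y)$. The change of variables formula for the locally bi-Lipschitz map $T^{-1}=\mathrm{id}+\nabla\vartheta^*(\nabla\psi)$ gives
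\[
\det(Q+D^2\psi)=\frac{g\,\det Q}{f\circ T^{-1}}\qquad\text{a.e.\ on }B.
\]
By Theorem \ref{thm:main}, $Q$ and the right-hand side are locally Lipschitz, and the eigenvalues of $Q+D^2\psi$ locally stay in a compact subset of $(0,\infty)$. So locally $\psi$ is a $W^{2,\infty}$ solution, hence a viscosity solution, of a concave uniformly elliptic equation with Lipschitz coefficients. By \cite[Theorems 6.6 and 8.1]{CC}, $\psi\in C^{2,\beta}_\loc(B)$ for some $\beta>0$. Schauder estimates finish the proof.
\end{proof}

Condition \eqref{L} is preserved by bi-Lipschitz changes of the source variable. This reduces general smooth costs to the quadratic one.

\begin{theorem}\label{thm:general}
Let $\mu\in\cP(\R^d)$ and $\nu=g\,dy\in\cP_2(\R^d)$ satisfy \eqref{L} and \eqref{U}. Let $0\le c\in C^2(\R^d\times\R^d)$ be supercoercive in $y$, with $D^2_{yy}c>0$ and $\det D^2_{xy}c\ne0$ everywhere. Suppose that $c(x,y)\le a(x)+b(y)$ with $a\in L^1(\mu)$, $b\in L^1(\nu)$. Then there is a map $T$, locally bi-Lipschitz on $\Omega$, such that every minimizer $\pi\in\cpl(\mu,\nu)$ of $\int c(x,\mean{\pi_x})\,\mu(dx)$ satisfies $\mean{\pi_x}=T(x)$ $\mu$-a.s.
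\end{theorem}

\begin{proof}
The cost $(x,\rho)\mapsto c(x,\mean\rho)$ is continuous on $\R^d\times\cP_1(\R^d)$, convex in $\rho$, and at most $a(x)+\rho(b)$. By the fundamental theorem \cite[Theorem 2.2]{BPRS}, there are $\varphi\in L^1(\mu)$ and $\chi\in L^1(\nu)$ such that $\varphi(x)\le c(x,\mean\rho)+\rho(\chi)$ whenever $\chi\in L^1(\rho)$. For every optimal $\pi$, equality holds $\mu$-a.s.\ at $\rho=\pi_x$.

Let $\psi\le\chi$ be the lsc hull of the convex function $y\mapsto\inf\{\rho(\chi):\mean\rho=y\}$. Then $\varphi(x)\le c(x,y)+\psi(y)$. So $\psi$ is proper and $\nu$-integrable. By Jensen's inequality, \eqref{eq:CS} holds with $T(x)=\arg\min(c(x,\cdot)+\psi)$. This map is continuous by strict convexity, and $p(x)=-\nabla_yc(x,T(x))$ belongs to $\partial\psi(T(x))$.

Fix $x_0\in\Omega$. For $x,x'$ near $x_0$, write $y,y'$ and $p,p'$ for the corresponding values of $T$ and $p$. For suitable $\delta,K>0$, the two Hessian conditions give
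\begin{gather*}
0\le(p-p')\cdot(y-y')\le-\delta|y-y'|^2+K|x-x'||y-y'|,\\
|x-x'|^2\le K\big(|p-p'|^2+|y-y'|^2\big)\le K|(y+p)-(y'+p')|^2.
\end{gather*}
Hence $\Xi=T+p$ is bi-Lipschitz on a small open ball $D$ around $x_0$. So $\Xi_\#\mu_D$ satisfies \eqref{L} on the open set $\Xi(D)$, and $\nu_D$ satisfies \eqref{U}. We have $T=T_0\circ\Xi$, where $T_0$ is the map associated with $\psi$ and $\vartheta=\frac12|\cdot|^2$. By \eqref{eq:CS}, $\psi$ is a dual optimizer for this cost and the marginals $\Xi_\#\mu_D,\nu_D$. Theorem \ref{thm:main}(iii) shows that $T_0$ is locally bi-Lipschitz on $\Xi(D)$.
\end{proof}

\section{Sharpness}\label{sec:ex}

In each example, optimality follows by checking \eqref{eq:CS}. Except in the first, $\vartheta=\frac12|\cdot|^2$.

\begin{example}[The modulus of continuity]
Let $\mu$ and $\nu$ be uniform on $B(0,2)$ and $B(0,1)$. For $\psi=\vartheta$ we have $T(x)=x/2$, which pushes $\mu$ to $\nu$. So $\psi=\vartheta$ is optimal, and the modulus in Theorem \ref{thm:main}(ii) cannot be improved.\hfill$\diamond$
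\end{example}

\begin{example}[$T$ need not be $C^1$]
Let $\nu$ be uniform on $[-1,1]$, and let $\mu$ be its image under $y\mapsto x=\frac34y+y^3$. Both densities are analytic and positive on their supports. Define $\psi$ by $\psi'(y)=(y^3-\frac14y)1_{\{|y|\ge1/2\}}$.

If $|y|\ge\frac12$, then $T(x)=y$, and we let $\pi_x=\delta_y$. If $|y|<\frac12$, then $T(x)=x$ and $|x|\le|y|$, and we let $\pi_x$ be the law on $\{y,-y\}$ with mean $x$. By symmetry $\pi\in\cpl(\mu,\nu)$, and \eqref{eq:CS} holds. At $x=\frac12$ the derivative of $T$ jumps from $1$ to $\frac23$. Products give examples in every dimension.\hfill$\diamond$
\end{example}

\begin{example}[The boundary and the decay condition]
Let $d\ge2$ and write $x=(x_1,x')$. Let $\mu$ be uniform on the unit ball $\Omega$. Let $\nu$ be uniform on $\{|y_1|<\delta,\ |y'|<\varrho(y_1)\}$, where either $\varrho\equiv1$ or $\varrho(y_1)=\log(1/|y_1|)$. For small $\delta$, the increasing rearrangement $t$ between the laws of the first coordinates is $1$-Lipschitz. So $T(x)=(t(x_1),x')$ is the map associated with a convex $\psi$ that depends only on $y_1$.

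Put $k=\varrho(t(x_1))/\sqrt{1-x_1^2}\ge1$, and let $\pi_x$ give mass $\frac12(1\pm\frac1k)$ to $(t(x_1),\pm kx')$. Then $\pi\in\cpl(\mu,\nu)$, and \eqref{eq:CS} holds.

If $\varrho\equiv1$, then $t'(x_1)$ is a multiple of $(1-x_1^2)^{(d-1)/2}$. So $T$ is not bi-Lipschitz up to the boundary, although both marginals are uniform on convex bodies. If $\varrho(y_1)=\log(1/|y_1|)$, then $\nu$ has a bounded density and moments of all orders, but $t'(0)=0$. So these properties cannot replace \eqref{U}.\hfill$\diamond$
\end{example}

\begin{example}[The exponent $(d+1)/2$]
Let $d\ge2$ and $\psi(y)=(y_1^2+|y'|^4)^{1/2}$, which is convex and smooth away from $0$. Let $\mu$ be uniform on $B(0,2)$, let $\nu=T_\#\mu$, and let $\pi_x=\delta_{T(x)}$. The map $T$ collapses the segment $\partial\psi(0)=[-1,1]\times\{0\}$.

Since $\psi(t^2y_1,ty')=t^2\psi(y)$, we have $\partial_{11}\psi\le K/\psi$ and $\partial_{ii}\psi\le K$ for $i\ge2$. By Hadamard's inequality, $\nu$ has a compactly supported density
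\[
g\le K\det(I+D^2\psi)\le K'(1+1/\psi).
\]
The volume of $\{\psi<t^2\}$ is proportional to $t^{d+1}$. Hence $g\in L^s$ for every $s<(d+1)/2$.\hfill$\diamond$
\end{example}

\begin{thebibliography}{99}

\bibitem{ACJ} A.~Alfonsi, J.~Corbetta, B.~Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56 (2020).

\bibitem{BBHK} J.~Backhoff-Veraguas, M.~Beiglb\"ock, M.~Huesmann, S.~K\"allblad. Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48 (2020).

\bibitem{BBP} J.~Backhoff-Veraguas, M.~Beiglb\"ock, G.~Pammer. Existence, duality, and cyclical monotonicity for weak transport costs. \emph{Calc. Var. Partial Differential Equations} 58 (2019).

\bibitem{BST} J.~Backhoff-Veraguas, W.~Schachermayer, B.~Tschiderer. The Bass functional of martingale transport. arXiv preprint, 2023.

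\bibitem{BPRS} M.~Beiglb\"ock, G.~Pammer, L.~Riess, S.~Schrott. The fundamental theorem of weak optimal transport. arXiv preprint, January 2025.

\bibitem{Ca92} L.~Caffarelli. The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.} 5 (1992).

\bibitem{CC} L.~Caffarelli, X.~Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. Amer. Math. Soc., 1995.

\bibitem{CLR} G.~Carlier, T.~Lachand-Robert. Regularity of solutions for some variational problems subject to a convexity constraint. \emph{Comm. Pure Appl. Math.} 54 (2001).

\bibitem{DF} G.~De Philippis, A.~Figalli. Partial regularity for optimal transport maps. \emph{Publ. Math. IH\'ES} 121 (2015).

\bibitem{GJ} N.~Gozlan, N.~Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.} 120 (2020).

\bibitem{GMO} N.~Gozlan, H.~Malamut, S.~Ohta. A Brenier--Strassen theorem on CAT$(\kappa)$ spaces. arXiv:2607.26671, 2026.

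\bibitem{GRST} N.~Gozlan, C.~Roberto, P.-M.~Samson, P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.} 273 (2017).

\bibitem{KR} Y.-H.~Kim, Y.~Ruan. Backward and forward Wasserstein projections in stochastic order. \emph{J. Funct. Anal.} 286 (2024).

\bibitem{Lo09} G.~Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.} 202 (2009).

\bibitem{MTW} X.-N.~Ma, N.~Trudinger, X.-J.~Wang. Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.} 177 (2005).

\bibitem{Mc97} R.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).

\bibitem{MRZ} R.~McCann, C.~Rankin, K.~S.~Zhang. $C^{1,1}$ regularity for principal-agent problems. arXiv preprint, 2023.

\bibitem{Wa95} X.-J.~Wang. Some counterexamples to the regularity of Monge--Amp\`ere equations. \emph{Proc. Amer. Math. Soc.} 123 (1995).

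\end{thebibliography}
\end{document}
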